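# Noiseless Joint Activity Detection and Channel Estimation by Mixed-Norm Minimization: Optimal Signature Length and a Square-Root Law in the Number of Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed $\ell_1/\ell_2$-norm minimization is a standard method for identifying the active devices of an Internet of Things (IoT) network and estimating their channels. Jiang, Shi, Zhang and Letaief gave a formula for the length of Gaussian signature sequences that it needs. We determine how far this length can be reduced by designing the signatures. We consider noiseless observations at $M$ antennas, independent isotropic channel directions, and $N\to\infty$ devices, each active independently with probability $\rho\le1/2$. The optimal ratio of signature length to $N$ is
$$2\rho-\rho^2+\Theta\big(\min\{1/M,\ \rho/\sqrt M\}\big),$$
with absolute constants. In particular, when $\rho\sqrt M$ is below a small constant, $2+\Theta(1/\sqrt M)$ symbols per active device are necessary and sufficient, however rare activity is. The converse holds for every complex signature matrix, and a multiscale family of real signatures matches it. We also show that, for channel gains in a fixed compact subset of $(0,\infty)$, any fixed amount of smoothing restores a cost of order $\ln(1/\rho)/M$ per active device.

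**Index Terms:** Massive IoT connectivity, group sparsity, signature design, phase transitions, converse bounds.

## I. Introduction

In massive IoT access, a base station serves a large population of devices, few of which transmit at any time. Each active device sends a signature sequence of length $L$. From their superposition at $M$ antennas, the base station must find out which devices are present and what their channels are. Signature symbols use up part of the coherence block, so $L$ should be as small as possible.

Jiang, Shi, Zhang and Letaief [1] treated this joint activity detection and channel estimation (JADE) problem by mixed-norm minimization with i.i.d. Gaussian signatures. For $N$ devices with activity rate $\rho$, their Theorem 2 and Proposition 1 give the length $L\approx N\psi_M(\rho)$, where
$$\psi_M(\rho)=\inf_{\tau>0}\Big\{\rho(1+\tau^2)+(1-\rho)\,\mathbb E(\|g\|-\tau)_+^2\Big\},\qquad g\sim\mathcal{CN}(0,I_M/M).\tag{1}$$
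For fixed $\rho$, this tends to $2\rho-\rho^2$ as $M\to\infty$. For fixed $M$, it behaves like $\rho\ln(1/\rho)/M$ as $\rho\to0$.

The signatures, however, are chosen by the system designer. How much of the excess over $2\rho-\rho^2$ is caused by the finite number of antennas, and how much by the Gaussian choice? We determine the unavoidable excess up to an absolute constant, for all $M\ge1$ and all $\rho\le1/2$ simultaneously.

### A. Related Work

Thresholds of the form (1) come from the work of Donoho and Tanner [2] and from conic geometry [3], [4]. The limit $2\rho-\rho^2$ for long blocks under Gaussian measurements appears in [5], [6]. When all antennas share one signature matrix, the null space of the measurement operator is not a uniformly random subspace, so the kinematic formula of [3] does not apply directly. Ghane, Malik and Hassibi [7] recently proved a Gaussian min–max theorem for such matrix variables. We give a direct proof of the one consequence of this type that we need.

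Beyond Gaussian matrices, Chen et al. [8] proved that for $M=1$ the threshold is unchanged whenever the centered row-space projection has small $\ell_4$ column norms. Lower bounds valid for every matrix are known for *uniform* recovery [9], [10], and they contain the logarithm of the inverse sparsity. Our design shows that this logarithm is not needed for a random active set. Covariance-based detectors [11] use a different decoder and are not covered by our converse.

We borrow three ideas. The trace of the inverse Gram matrix of a random subframe, which starts our converse, was studied by Haikin and Zamir [12]. We handle it with leave-one-out identities of the kind used by Tse and Hanly [13]. In the construction, we make the norm of a dual certificate stationary at each active device, as Candès and Fernandez-Granda do in super-resolution [14].

### B. Contributions

The following results hold in the noiseless, isotropic, large-$N$ model of Section II.

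- We prove that every signature matrix has an excess of order at least $\min\{1/M,\rho/\sqrt M\}$. Below this level, recovery has exponentially small probability.
- We construct signatures that attain this order.
- We deduce that the excess in (1) is optimal up to a constant factor when $\rho\sqrt M\ge1$, and too large by an unbounded factor when $\rho\sqrt M\to0$.
- For gains bounded above and below, we show that no design removes the logarithm from the smoothed program of [1] at a fixed smoothing parameter.

*Notations:* $V_j$ is the $j$-th row of $V$, $q_j$ is the $j$-th column of $Q$, and $Q_S$ consists of the columns indexed by $S$. For matrices, $\|\cdot\|$ is the operator norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants. We put $\kappa=\mathbb E\|g\|$ with $g$ as in (1). The Gaussian Poincaré inequality gives $1-\kappa^2\le1/(2M)$.

## II. System Model and Problem Formulation

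### A. System Model

The devices are active independently with probability $\rho\in(0,1/2]$, and $S$ is the active set. Device $j$ has channel $\beta_ju_j$. The directions $u_j$ are independent, uniform on the unit sphere of $\mathbb C^{1\times M}$, and independent of $S$. The gains $\beta_j>0$ are arbitrary. This includes Rayleigh fading with any large-scale coefficients.

Let $\Theta_0\in\mathbb C^{N\times M}$ have rows $\beta_ju_j$ on $S$ and zero rows elsewhere. The signature matrix $Q\in\mathbb C^{L\times N}$ is deterministic, or random and independent of the signal. The receiver solves
$$\mathscr P:\quad\text{minimize}\ \ \mathcal R(\Theta)=\sum_j\|\Theta_j\|\quad\text{subject to}\ \ Q\Theta=Q\Theta_0 .$$
It *succeeds* if $\Theta_0$ is the unique solution. Throughout, $N\to\infty$ with $\rho$ and $M$ fixed. Let $\ell_M(\rho)$ be the infimum of the limits $\delta=\lim L/N$ for which some sequence of signature matrices succeeds with probability tending to one.

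### B. Problem Analysis

We use two standard optimality conditions, neither of which involves the gains.

**Fact 1.** If $\mathscr P$ succeeds, there is a certificate $V=Q^*\Lambda$ with $V_j=u_j$ for $j\in S$ and $\|V_j\|\le1$ for all $j$. Conversely, $\mathscr P$ succeeds if every $H\ne0$ with $QH=0$ satisfies
$$\sum_{j\in S}\operatorname{Re}\langle u_j,H_j\rangle+\sum_{j\notin S}\|H_j\|>0.\tag{2}$$

## III. Optimal Signature Length

### A. Main Result

Put $\omega_M(\rho)=\min\{1/M,\ \rho/\sqrt M\}$.

**Theorem 1 (Optimal Signature Length).** There are absolute constants $0<c_0<1<C_0$ such that the following holds for all $M\ge1$ and $\rho\in(0,1/2]$, as $L/N\to\delta$.

(a) If $\delta\le2\rho-\rho^2+c_0\,\omega_M(\rho)$, every sequence of signature matrices satisfies
$$\limsup_{N\to\infty} N^{-1}\ln\mathbb P\{\mathscr P\text{ succeeds}\}<0 .$$

(b) If $\delta>2\rho-\rho^2+C_0\,\omega_M(\rho)$, there are real random signature matrices for which $\mathbb P\{\mathscr P\text{ succeeds}\}\to1$.

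*Proof.* Part (a) is proved in Appendix A and part (b) in Section III-C. ∎

**Corollary 1.** If $\rho\sqrt M\le c_0/2$, then
$$2+\frac{c_0}{2\sqrt M}\le\frac{\ell_M(\rho)}{\rho}\le2+\frac{C_0}{\sqrt M}.$$
The ratio $\dfrac{\psi_M(\rho)-2\rho+\rho^2}{\ell_M(\rho)-2\rho+\rho^2}$ lies in $[1,1/(2c_0)]$ when $\rho\sqrt M\ge1$, and tends to infinity when $\rho\sqrt M\to0$.

*Proof.* See Appendix D. ∎

The square root has an informal explanation. The squared row norms of the least-squares certificate fluctuate by about $1/\sqrt M$, and these fluctuations must be corrected. Correlating the signatures makes them move together, so that fewer corrections are needed. It also makes the interference between active devices uneven. If the fourth moments of the correlations have total size $\beta$, the two costs per active device are about $1/(M\beta)$ and $\beta$. They balance at $\beta=1/\sqrt M$. The diagonal alone contributes $\beta\gtrsim\rho$, which explains the second regime.

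### B. From a Cell to a Signature Matrix

A real $Q$ acts separately on real and imaginary parts. For the constructions, we therefore regard $u_j$ as a uniform unit row vector in $\mathbb R^m$, with $m=2M$. We split the devices into cells of fixed size $b$ and give the devices of each cell linearly independent feature vectors $\Phi=[\phi_1,\dots,\phi_b]\in\mathbb R^{n\times b}$.

**Definition 1 (Cost of a Cell).** For the random signal in one cell, let
$$\mathcal K=\{\Lambda\in\mathbb R^{n\times m}:\ \phi_j^T\Lambda=u_j\text{ for active }j,\ \ \|\phi_j^T\Lambda\|\le1\text{ for inactive }j\}.$$
The cost is $J(\Phi)=\mathbb E\operatorname{dist}^2(G,\mathcal K)$. Here the distance is in Frobenius norm, and $G$ has i.i.d. $\mathcal N(0,1/m)$ entries and is independent of the signal.

**Lemma 1 (Achievability).** Let $Q=[A_1\Phi,A_2\Phi,\dots]$, truncated to $N$ columns, where the $A_i\in\mathbb R^{L\times n}$ are independent standard Gaussian matrices. If $L/N\to\delta>J(\Phi)/b$, then $\mathscr P$ succeeds with probability tending to one.

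*Proof.* See Appendix B. ∎

For $b=n=1$ and $\Phi=1/\tau$, the cost is the expression minimized in (1), so $\ell_M\le\psi_M$. Dropping the positive part in (1) and taking $\tau=(1-\rho)\kappa$ gives
$$\ell_M(\rho)\le\psi_M(\rho)\le1-(1-\rho)^2\kappa^2\le2\rho-\rho^2+\frac1{2M}.\tag{3}$$

### C. Multiscale Signatures

Fix a depth $h\ge1$. Label the $b=512^h$ devices of a cell by words $x=(x_1,\dots,x_h)$ over the alphabet $\{0,1\}^9$. Words $\nu$ of length $0\le|\nu|\le h$ are the nodes of a tree, and $x|_\ell$ is the prefix of $x$ of length $\ell$. Define
$$z(x)=\sum_{\ell=1}^h3^{-\ell}x_\ell\in[0,\tfrac12]^9,\qquad p(x)=\tfrac13(\cos z_1,\sin z_1,\dots,\cos z_9,\sin z_9)^T\in\mathbb R^{18}.$$
Let $\alpha_\ell=10^{-3}20^{-\ell}$ for $1\le\ell\le h$, and choose $\alpha_0>0$ so that $\sum_{\ell=0}^h\alpha_\ell^2=1$. With orthonormal vectors $e_\nu$ indexed by the nodes, set
$$\phi_x=\sum_{\ell=0}^h\alpha_\ell\,e_{x|_\ell}\otimes p(x).\tag{4}$$
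These are unit vectors. They are linearly independent because each device has its own leaf. The signature of device $x$ is thus $\sum_\ell\alpha_\ell A_{x|_\ell}\,p(x)$, with one independent Gaussian $L\times18$ matrix per node.

**Proposition 1 (Cost of the Multiscale Cell).** If $\bar k=\rho b\le1$, then, uniformly in $h$ and $M$,
$$J(\Phi)\le\frac CM+\bar k\Big(2+\frac C{\sqrt M}\Big)+C\bar k^2.$$

*Proof.* See Appendix C. ∎

The three terms come from cells with zero, one, and several active devices.

*Proof of Theorem 1(b).* If $\rho>M^{-1/2}/512$, then $1/M\le512\,\omega_M(\rho)$ and (3) suffices. Otherwise, take the largest $h$ with $512^h\rho\le M^{-1/2}$. Then $h\ge1$ and $M^{-1/2}/512<\bar k\le M^{-1/2}$. Hence
$$J(\Phi)/b=\rho J(\Phi)/\bar k\le2\rho+C\rho/\sqrt M .$$
In this range $\rho^2\le\rho/\sqrt M=\omega_M(\rho)$, so Lemma 1 completes the proof. ∎

## IV. Signature Length under Smoothing

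To speed up first-order methods, [1] replaces $\mathcal R(\Theta)$ by $\mathcal R(\Theta)+\frac\mu2\|\Theta\|_F^2$. A packing argument in the style of [9] shows that the logarithm then returns for every design.

**Proposition 2.** Let $\mu>0$, and let all gains lie in $[\beta_-,\beta_+]$ with $\beta_->0$. If $L/N\to\delta$ and the smoothed noiseless program recovers $\Theta_0$ with probability at least $1/2$, then
$$\delta\ge\frac{\rho\ln(1/\rho)}{2M\ln\big(1+2(1+\mu\beta_+)/(\mu\beta_-)\big)}.$$

*Proof.* We may assume that $Q$ is deterministic. Recovery gives a matrix $V=Q^*\Lambda$ with $\|V_j\|=1+\mu\beta_j$ on $S$ and $\|V_j\|\le1$ elsewhere. In the norm $\max_j\|V_j\|$, certificates for distinct active sets are at least $\mu\beta_-$ apart. They all lie in the ball of radius $1+\mu\beta_+$ of a real space of dimension at most $2LM$. Comparing volumes, at most $(1+2(1+\mu\beta_+)/(\mu\beta_-))^{2LM}$ active sets can be recovered. A family of active sets of probability at least $1/2$ has at least $\exp\{N\rho\ln(1/\rho)-o(N)\}$ members. ∎

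For fixed $M$ and $\beta_\pm$, a bounded number of symbols per active device therefore forces $\mu$ to vanish polynomially as $\rho\to0$.

## V. Conclusions

For noiseless mixed-norm JADE with independent activity and isotropic channels, the optimal signature length per device exceeds $2\rho-\rho^2$ by $\Theta(\min\{1/M,\rho/\sqrt M\})$. At low activity rates, signature design removes the logarithm from the formula of [1] and leaves a penalty of order $1/\sqrt M$ per active device.

The result is asymptotic, and its constants are not optimized. The signatures (4) are highly coherent, and we make no claim about their performance in noise. The exact constant in the penalty remains open.

## Appendix A: Proof of Theorem 1(a)

It suffices to treat deterministic matrices. Suppose that, along a subsequence, $\mathscr P$ succeeds with probability $e^{-o(N)}$. Success depends only on the row space of $Q$ and is preserved when that space is enlarged. We may thus assume $QQ^*=I$ and
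$$L/N\to2\rho-\rho^2+\rho(1-\rho)\varepsilon,\qquad0<\varepsilon\le2c_0\min\{M^{-1/2},(\rho M)^{-1}\}.$$
We will show that, if $c_0$ is small enough,
$$1/M\le C\varepsilon(\varepsilon+\rho).\tag{5}$$
The right side is at most $C(4c_0^2+2c_0)/M$, so (5) is a contradiction for small $c_0$.

Below, $N$ is large enough that the $o(1)$ terms are at most $\varepsilon$. We write $\operatorname{Av}f_j=N^{-1}\sum_j\mathbb Ef_j$.

### Step 1: A sum rule

Let $V$ minimize $D=\sum_{j\in S}\|V_j-u_j\|^2$ over matrices $V=Q^*\Lambda$ with $\max_j\|V_j\|\le1$. Take the minimizer of least norm. Changing the state of one device changes $D$ by at most $4$, and success implies $D=0$. McDiarmid's inequality gives $\mathbb P\{D=0\}\le\exp\{-(\mathbb ED)^2/(8N)\}$, so $\mathbb ED=o(N)$. Choose $\lambda\to0$ with $\mathbb ED/\lambda=o(N)$, and define
$$R=R(S)=\lambda(\lambda I+Q_SQ_S^*)^{-1},\qquad P=Q^*Q,\qquad K=P/\rho,\qquad\Gamma=Q^*RQ/\rho,$$
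$$x_j=\frac{\lambda+q_j^*R(S\setminus j)q_j}{\rho},\qquad B=Q^*(\lambda I+Q_SQ_S^*)^{-1}Q_S,\qquad Y=BU_S,$$
where $U_S$ has rows $u_a$, $a\in S$. Note that $x_j$ is independent of the activity of $j$, that $0\preceq R\preceq I$, and that $\operatorname{Av}K_{jj}\le3$.

The Sherman–Morrison formula gives, for $a\in S$,
$$(\lambda I+Q_SQ_S^*)^{-1}q_a=\frac{R(S\setminus a)q_a}{\rho x_a},\qquad\sum_j|B_{ja}|^2\le\big[(\lambda I+Q_S^*Q_S)^{-1}\big]_{aa}=\frac1{\rho x_a}.\tag{6}$$
For distinct $j,l\notin S$, it gives
$$x_j(S\cup l)=x_j-|\Gamma_{jl}|^2/x_l.\tag{7}$$
We also have
$$\sum_l|\Gamma_{jl}|^2\le\Gamma_{jj}/\rho,\qquad\Gamma_{jj}=x_j-\lambda/\rho\ \ (j\notin S),\qquad\Gamma_{jj}\le\lambda/\rho\ \ (j\in S).\tag{8}$$
Independence of the activities gives, for any function $f$,
$$\mathbb E\sum_{a\in S}f(a,S\setminus a)=\frac\rho{1-\rho}\,\mathbb E\sum_{a\notin S}f(a,S).\tag{9}$$

Completing the square in $\|\Lambda\|_F^2+\lambda^{-1}\|Q_S^*\Lambda-U_S\|_F^2$ yields
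$$\|V\|_F^2+D/\lambda\ge\operatorname{tr}U_S^*(\lambda I+Q_S^*Q_S)^{-1}U_S+\|V-Y\|_F^2.$$
Taking expectations and using (6), we get
$$\operatorname{Av}x_j^{-1}+\operatorname{Av}\|V_j-Y_j\|^2+\operatorname{Av}(1-\|V_j\|^2)\le1+o(1).\tag{10}$$
On the other hand,
$$\sum_{j\notin S}(\rho x_j-\lambda)\le\operatorname{tr}R=L-|S|+\lambda\operatorname{tr}(\lambda I+Q_S^*Q_S)^{-1}.$$
By (6) and (10), the last term has expectation $o(N)$. Hence $\operatorname{Av}x_j\le1+\varepsilon+o(1)$. Adding this to (10) gives the sum rule
$$\operatorname{Av}\frac{(x_j-1)^2}{x_j}+\operatorname{Av}\|V_j-Y_j\|^2+\operatorname{Av}(1-\|V_j\|^2)\le2\varepsilon.\tag{11}$$
All three terms are nonnegative. In particular,
$$\operatorname{Av}\big[(1+x_j+x_j^{-1})\,\mathbf 1\{|x_j-1|\ge1/8\}\big]\le C\varepsilon.\tag{12}$$

### Step 2: Short signatures are weakly correlated

Let $r_{jl}=K_{jl}/\sqrt{K_{jj}K_{ll}}$, with $r_{jl}=0$ if the denominator vanishes. We claim that
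$$\frac\rho N\sum_{j,l}|K_{jl}|^2|r_{jl}|^2\le C(\varepsilon+\rho).\tag{13}$$

By (6) and (9), $(1-\rho)(I-\mathbb ER)=\mathbb E\sum_{a\notin S}Rq_aq_a^*/x_a$. Subtracting $\mathbb ER=\mathbb E\sum_aRq_aq_a^*$ gives
$$(1-\rho)I-(2-\rho)\mathbb ER=\mathbb E\sum_{a\notin S}(x_a^{-1}-1)Rq_aq_a^*-\mathbb E\,RQ_SQ_S^*.$$
The last term has operator norm at most $\lambda$. Since $\|Q\|=1$ and $\|Rq_a\|^2\le\rho x_a$ for $a\notin S$, the sum has squared Frobenius norm at most $\rho\sum_a(x_a-1)^2/x_a$. With $\gamma=(2-\rho)/(1-\rho)\le3$, the sum rule therefore gives
$$\frac\rho N\|K-\gamma\,\mathbb E\Gamma\|_F^2\le C\varepsilon .$$
Let $\tilde\Gamma_{jl}=\Gamma_{jl}$ if $j,l\notin S$ and $x_j,x_l\le4$, and let $\tilde\Gamma_{jl}=0$ otherwise. By (8) and (12), $\frac\rho N\mathbb E\|\Gamma-\tilde\Gamma\|_F^2\le C\varepsilon$. Thus
$$K=\gamma\,\mathbb E\tilde\Gamma+K',\qquad\frac\rho N\|K'\|_F^2\le C\varepsilon.\tag{14}$$

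By (7), activating $l\ne j$ never increases $\sqrt{x_j}$. When $j,l\notin S$, it decreases $\sqrt{x_j}$ by at least $|\tilde\Gamma_{jl}|^2/16$. Apply Bessel's inequality to $\sqrt{x_j}-1$ and the orthonormal functions $(\mathbf 1\{l\in S\}-\rho)/\sqrt{\rho(1-\rho)}$. This gives
$$\rho\sum_{l\ne j}\big(\mathbb E|\tilde\Gamma_{jl}|^2\big)^2\le C\,\mathbb E(\sqrt{x_j}-1)^2\le C\,\mathbb E\frac{(x_j-1)^2}{x_j}.$$
Since $|\tilde\Gamma_{jj}|\le4$, we obtain $\frac\rho N\sum_{j,l}|\mathbb E\tilde\Gamma_{jl}|^4\le C(\varepsilon+\rho)$.

If $K_{jj},K_{ll}\ge1/4$, then (14) implies
$$|K_{jl}|^2|r_{jl}|^2\le16\min\{|K_{jl}|^2,|K_{jl}|^4\}\le C\big(|K'_{jl}|^2+|\mathbb E\tilde\Gamma_{jl}|^4\big).$$
If $K_{jj}<1/4$, then $x_j\le K_{jj}+\lambda/\rho<1/2$ always. By (12), there are at most $C\varepsilon N$ such indices. Each has $\rho\sum_l|K_{jl}|^2=K_{jj}<1/4$. This proves (13).

### Step 3: A preliminary bound

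We show that
$$1/M\le C\varepsilon.\tag{15}$$
Call $j\notin S$ *dominated* if $|B_{ja}|^2>1/2$ for some $a\in S$. The expected number of dominated devices is at most $C\varepsilon N$, as the following three cases show.

- Devices with $x_j<7/8$ are counted by (12).
- Pairs $(j,a)$ with $x_a<3/4$ number at most $\sum_{a\in S}2\cdot\mathbf 1\{x_a<3/4\}/(\rho x_a)$ by (6). Now apply (12).
- For any remaining pair, (6) and (7) give $|\Gamma_{ja}(S\setminus a)|^2=|B_{ja}|^2x_a^2\ge9/32$ and $x_j(S\setminus a)=x_j+|B_{ja}|^2x_a\ge5/4$. By (9) and (8), the expected number of such pairs is at most
$$C\rho\,\mathbb E\sum_{j\notin S}\mathbf 1\{x_j\ge5/4\}\sum_a|\Gamma_{ja}|^2\le C\sum_j\mathbb E\,x_j\mathbf 1\{x_j\ge5/4\}\le C\varepsilon N.$$

For small $c_0$, at least $N/4$ devices are thus inactive and undominated on average. Condition on $S$ and fix such a device $j$. Put $T=\|Y_j\|^2$ and $s=\mathbb ET=\sum_a|B_{ja}|^2$. We claim that $\mathbb E(\sqrt T-1)^2\ge c/M$.

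For $s<3/4$, this follows from $\mathbb E\sqrt T\le\sqrt s$. Otherwise,
$$\operatorname{Var}T=\frac1M\sum_{a\ne a'}|B_{ja}B_{ja'}|^2\ge\frac{s(s-1/2)}M.$$
Write $u_a=g_a/\|g_a\|$ with independent $g_a\sim\mathcal{CN}(0,I/M)$, so that $\mathbb E[g_a\mid u_a]=\kappa u_a$. Then $\kappa^2(T-s)$ is a conditional expectation of the Gaussian chaos $\sum_{a\ne a'}B_{ja}\bar B_{ja'}g_ag_{a'}^*$, whose variance equals $\operatorname{Var}T$. Hypercontractivity gives $\|T-s\|_{L^4}\le6\sqrt{\operatorname{Var}T}$. Hölder's inequality then gives $\mathbb E|T-s|\ge\sqrt{\operatorname{Var}T}/36$. For an independent copy $T'$,
$$(\mathbb E|T-s|)^2\le(\mathbb E|T-T'|)^2\le4s\,\mathbb E(\sqrt T-\sqrt{T'})^2\le8s\,\mathbb E(\sqrt T-1)^2.$$
This proves the claim. Since (11) implies $\operatorname{Av}(\|Y_j\|-1)^2\le4\varepsilon$, we obtain (15).

### Step 4: A test function

Keep the Gaussian rows $g_a$, and let $g_S$ be the matrix they form. Set $X=Bg_S$ and $\Delta=V-X$. By (6) and (10),
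$$\operatorname{Av}\|X_j-Y_j\|^2\le2\,\mathbb E(\|g\|-1)^2\le2/M .$$
So (11) and (15) give $\operatorname{Av}\|\Delta_j\|^2\le C\varepsilon$. Also $P\Delta=\Delta$.

The matrix $O=2\sqrt\rho\,Q_S(\rho I+Q_S^*Q_S)^{-1}$ is a contraction. Let $g'$ be an independent $L\times M$ matrix with i.i.d. $\mathcal{CN}(0,1/M)$ entries, and put
$$Z=\rho^{-1/2}Q^*\big(Og_S+(I-OO^*)^{1/2}g'\big).$$
Given $S$, the columns of $Z$ are i.i.d. $\mathcal{CN}(0,K)$. This law does not depend on $S$.

Let $c_j=\mathbb E[X_jZ_j^*\mid S]$, and let $\sigma$ run over the $|S|$ eigenvalues of $Q_S^*Q_S$. Then
$$\sum_jc_j=\sum_\sigma\frac{2\sigma}{(\sigma+\lambda)(\sigma+\rho)}\ge2\operatorname{tr}(\rho I+Q_S^*Q_S)^{-1}-\frac{2\lambda}\rho\operatorname{tr}(\lambda I+Q_S^*Q_S)^{-1}.$$
The first trace is at least $\sum_{j\in S}1/(\rho+\rho K_{jj})$. By Jensen's inequality, $\mathbb E\sum_jc_j\ge N/2-o(N)\ge N/3$. Cauchy–Schwarz now gives $\operatorname{Av}[|c_j|^2/K_{jj}]\ge1/27$, where terms with $K_{jj}=0$ are omitted.

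Define
$$\xi_j=\sqrt M\big(\|Z_j\|^2/K_{jj}-1\big),\qquad w_j=\arctan\xi_j-\mathbb E\arctan\xi_j,$$
with $w_j=0$ if $K_{jj}=0$. We have $\mathbb E\xi_j=0$, $\mathbb E\xi_j^2=1$ and $\mathbb E\xi_j^4\le9$. The Paley–Zygmund inequality gives $\mathbb E[\xi_jw_j]\ge c$. Given $S$, the row $X_j$ is $(c_j/K_{jj})Z_j$ plus an independent centered Gaussian row. Therefore
$$\operatorname{Av}\big[w_j\|X_j\|^2\big]=\operatorname{Av}\Big[\frac{|c_j|^2}{K_{jj}}\Big]\frac{\mathbb E[\xi w]}{\sqrt M}\ge\frac c{\sqrt M},\tag{16}$$
where $\mathbb E[\xi w]$ is the common value of $\mathbb E[\xi_jw_j]$.

Split $X=X^++X^-$, where $X^+$ uses only the columns $a$ of $B$ with $x_a\ge1/2$. By (6) and (12), $\operatorname{Av}\|X_j^-\|^2\le C\varepsilon$. Insert
$$\|X_j\|^2=1-(1-\|V_j\|^2)-\|\Delta_j\|^2-2\operatorname{Re}X_j\Delta_j^*$$
into (16). Use $\mathbb Ew_j=0$, $|w_j|\le\pi$, (11) and $P\Delta=\Delta$. With $D_w=\operatorname{diag}(w_j)$, we get
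$$\frac c{\sqrt M}\le C\varepsilon+C\sqrt\varepsilon\,\Big(\frac1N\mathbb E\|PD_wX^+\|_F^2\Big)^{1/2}.\tag{17}$$

### Step 5: Bounding the projection

Let $\Sigma=\mathbb E[X^+X^{+*}\mid S]$. By (6) and (9),
$$\mathbb E\Sigma\preceq\frac4{\rho(1-\rho)}\,\mathbb E\,Q^*R\Big(\sum_{a\notin S}q_aq_a^*\Big)RQ\preceq8K.\tag{18}$$

Condition on $S$, and let $(\gamma_\alpha)$ be the standard real Gaussian coordinates of $(g_S,g')$. Write $X^+=\sum_\alpha\gamma_\alpha y^\alpha$, so that $\sum_\alpha y^\alpha y^{\alpha*}=\Sigma$. Put $F_\alpha=PD_wy^\alpha$. The Gaussian divergence inequality [15, Prop. 1.3.1], applied to each real coordinate, states that
$$\mathbb E\Big\|\sum_\alpha(\gamma_\alpha F_\alpha-\partial_\alpha F_\alpha)\Big\|_F^2\le\mathbb E\sum_\alpha\|F_\alpha\|_F^2+\mathbb E\sum_{\alpha,\alpha'}\|\partial_{\alpha'}F_\alpha\|_F^2.\tag{19}$$
The right side equals $\operatorname{tr}P(\Sigma\circ\Omega)$, where $\circ$ is the entrywise product and
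$$\Omega_{jl}=\mathbb E\big[w_jw_l+\langle\nabla w_j,\nabla w_l\rangle\big].$$
The matrix $\Omega$ is positive semidefinite. It is determined by the law of $Z$, so it does not depend on $S$.

Each $w_j$ with $K_{jj}>0$ is the same radial, centered function $w$ of a standard Gaussian vector in $\mathbb R^{2M}$, and $\mathbb E\|\nabla w\|^2\le2$. Its Hermite expansion $w=\sum_nw^{(n)}$ starts at degree two. After a phase rotation, the vectors for $j$ and $l$ have cross-covariance $|r_{jl}|I$. Hence
$$0\le\Omega_{jl}=\sum_{n\ge2}(1+n)|r_{jl}|^n\|w^{(n)}\|_{L^2}^2\le C|r_{jl}|^2.$$
By (18), the Schur product theorem and (13), the average of (19) over $S$ is at most
$$8\operatorname{tr}P(K\circ\Omega)=8\rho\sum_{j,l}|K_{jl}|^2\Omega_{jl}\le C(\varepsilon+\rho)N.$$

It remains to bound $\sum_\alpha\partial_\alpha F_\alpha$. This is $P$ times the matrix with rows $\sum_\alpha(\partial_\alpha w_j)y_j^\alpha$. The linear map $(\gamma_\alpha)\mapsto X_j^+$ has squared operator norm $\Sigma_{jj}/(2M)$. So (18) gives
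$$\mathbb E\Big\|\sum_\alpha\partial_\alpha F_\alpha\Big\|_F^2\le\frac{\mathbb E\operatorname{tr}\Sigma}M\le\frac{24N}M .$$
Since $PD_wX^+=\sum_\alpha\gamma_\alpha F_\alpha$, these two bounds and (15) yield $\mathbb E\|PD_wX^+\|_F^2\le C(\varepsilon+\rho)N$. Substituting in (17) proves (5). ∎

## Appendix B: Proof of Lemma 1

In this appendix, constants may depend on all parameters except $N$, unless stated otherwise.

We use Gordon's theorem [16] in the following form. Let $A$ be a standard Gaussian matrix with $k$ rows, let $T$ be a closed subset of the unit sphere, and let $w(T)=\mathbb E\sup_{x\in T}\langle\gamma,x\rangle$ for a standard Gaussian vector $\gamma$. Then
$$\min_{x\in T}\|Ax\|\ge\sqrt{k-1}-w(T)-t$$
with probability at least $1-e^{-t^2/2}$.

We may assume that $b$ divides $N$. Indeed, fewer than $b$ added devices are all inactive with probability bounded away from zero, and deleting inactive columns preserves success. Both $J(\Phi)$ and the law of $Q$ depend only on $\Phi^T\Phi$, so we may also assume that $\Phi$ is square. After scaling, $Q=A\bar\Phi$, where $\bar\Phi=I\otimes\Phi$ and $A$ has i.i.d. $\mathcal N(0,1/N)$ entries.

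Replace the radius $1$ in Definition 1 by $1-\theta$. The resulting cost $J_\theta$ is continuous in $\theta$, so we can fix $\theta>0$ with $J_\theta/b<\delta$. Let $\mathcal K_\theta$ be the product of the resulting sets over all cells. Its support function is
$$f(X)=\sum_{j\in S}\langle u_j,H_j\rangle+(1-\theta)\sum_{j\notin S}\|H_j\|,\qquad H=\bar\Phi^{-1}X,$$
and $|f(X)|\le C\sqrt N\|X\|_F$. For $\lambda>0$ and a linear map $\mathcal A:\mathbb R^{N\times m}\to\mathbb R^{L\times m}$, define
$$F(\mathcal A)=\min_X\Big\{\tfrac12\|\mathcal AX\|_F^2+f(X)+\tfrac\lambda2\|X\|_F^2\Big\}\in[-CN,0].$$

### Step 1: An unstructured operator

Let $\mathcal B$ be an $Lm\times Nm$ matrix with i.i.d. $\mathcal N(0,1/(Nm))$ entries. We use the usual distance bound on the Gaussian width [4]. If $\|X\|_F=1$ and $f(X)\le0$, then $\langle G,X\rangle\le\operatorname{dist}(G,\mathcal K_\theta)$. By the law of large numbers over cells, the set of such $X$ has squared width at most $Nm(J_\theta/b+o(1))$ with probability tending to one.

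Gordon's theorem then gives $\|\mathcal BX\|_F\ge c\|X\|_F$ on $\{f\le0\}$, with probability tending to one. Consequently,
$$\liminf_{N\to\infty}\mathbb EF(\mathcal B)/N\ge-C_1,\qquad\text{with }C_1\text{ independent of }\lambda.\tag{20}$$

### Step 2: Comparison with a shared matrix

We show by Gaussian interpolation that $\mathbb EF(A)-\mathbb EF(\mathcal B)=O(\sqrt N)$, where $A$ acts by left multiplication. Replace each $\|H_j\|$ in $f$ by $(\|H_j\|^2+\nu^2)^{1/2}-\nu$. The bounds below are uniform in $\nu$, and we let $\nu\to0$ at the end.

Condition on $S$ and put $\mathcal A=\sqrt s\,A+\sqrt{1-s}\,\mathcal B$. Let $X$ be the minimizer and $\Psi=\mathcal AX$. Comparison with $X=0$ gives $\|X\|_F+\|\Psi\|_F\le C\sqrt N$. The Hessian $\mathcal H$ of the objective satisfies $\mathcal H\succeq\mathcal A^T\mathcal A+\lambda I$. Hence $\mathcal H^{-1}$, $\mathcal H^{-1}\mathcal A^T$ and $\mathcal A\mathcal H^{-1}\mathcal A^T$ have bounded norms. Differentiating with respect to $\mathcal A$ in a direction $\mathcal E$ gives
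$$\dot X=-\mathcal H^{-1}v,\qquad\ddot F=\|\mathcal EX\|_F^2-\langle v,\mathcal H^{-1}v\rangle,\qquad v=\mathcal E^T\Psi+\mathcal A^T\mathcal EX.$$
Thus $\ddot F$ is a quadratic form of bounded norm in the pair $(\mathcal EX,\mathcal E^T\Psi)$.

By Gaussian integration by parts, $2\frac d{ds}\mathbb EF$ is the difference between the values of $\mathbb E\ddot F$ when $\mathcal E$ is an independent copy of $A$ and of $\mathcal B$. We compare the covariances of the pair in the two cases.

- For a copy of $A$, the diagonal blocks are $I_L\otimes X^TX/N$ and $I_N\otimes\Psi^T\Psi/N$.
- For a copy of $\mathcal B$, each Gram matrix is replaced by the multiple of $I_m$ with the same trace.
- In both cases, the off-diagonal block is a sum of at most $m^2$ rank-one matrices of norm $O(1)$.

Therefore
$$\Big|\frac d{ds}\mathbb EF\Big|\le C+C\,\mathbb E\Big\|X^TX-\frac{\|X\|_F^2}mI\Big\|+C\,\mathbb E\Big\|\Psi^T\Psi-\frac{\|\Psi\|_F^2}mI\Big\|.\tag{21}$$

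The law of $(X,\Psi)$ is invariant under simultaneous right multiplication by an orthogonal $m\times m$ matrix. So $\mathbb EX^TX$ and $\mathbb E\Psi^T\Psi$ are multiples of $I$.

The formula for $\dot X$ shows that $X$ and $\Psi$ are $C$-Lipschitz functions of the standardized entries of $A$ and $\mathcal B$. They are also $C$-Lipschitz in $U_S$, which enters $f$ linearly. The Poincaré inequality for products of Gaussian measures and spheres $\mathbb S^{m-1}$, $m\ge2$, now bounds the variance of each Gram entry by $CN$. So (21) is $O(\sqrt N)$, as required.

Fix $\eta>0$. By (20) and Markov's inequality, $F(A)\ge-C_1N/\eta$ with probability at least $1-\eta-o(1)$. On this event, minimizing along rays in the kernel gives
$$f(X)\ge-\sqrt{2\lambda C_1N/\eta}\,\|X\|_F\qquad\text{whenever }AX=0.\tag{22}$$

### Step 3: Exact recovery

The set $\mathcal K$ lies in an affine subspace with $m$ constraints per active device. Hence $\rho\le J(\Phi)/b<\delta$.

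For $t>0$, let $T$ consist of the unit vectors $\bar\Phi v\in\mathbb R^N$ with $\|v_{S^c}\|_1\le t^2\sqrt N\|v\|$. Let $\Pi$ project onto the span of the active columns of $\bar\Phi$. For a standard Gaussian vector $\gamma$, put $\zeta=\bar\Phi^T(I-\Pi)\gamma$. This vector vanishes on $S$, and its entries are centered Gaussians of bounded variance. On $T$,
$$\langle\gamma,\bar\Phi v\rangle\le\|\Pi\gamma\|+t^{-1}\|v_{S^c}\|_1+\|(|\zeta|-t^{-1})_+\|\,\|v\|,\qquad\|v\|\le C.$$
Thus $w(T)\le\sqrt{|S|}+\epsilon(t)\sqrt N$, where $\epsilon(t)\to0$ as $t\to0$.

For a small fixed $t$, Gordon's theorem shows that $T$ misses $\ker A$ with probability tending to one. Applying this to the largest column of $H$, we get
$$\sum_{j\notin S}\|H_j\|\ge t^2\sqrt{N/m}\,\|H\|_F\qquad\text{whenever }QH=0.$$
By (22), the left side of (2) is then at least
$$\Big(\theta t^2/\sqrt m-\|\Phi\|\sqrt{2\lambda C_1/\eta}\Big)\sqrt N\,\|H\|_F.$$
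This is positive for $H\ne0$ once $\lambda$ is small. Since $\eta$ was arbitrary, the lemma follows. ∎

## Appendix C: Proof of Proposition 1

Write $\Lambda=(\Lambda_\nu)$ with $\Lambda_\nu\in\mathbb R^{18\times m}$, and set $T(x)=\sum_\ell\alpha_\ell\Lambda_{x|_\ell}$. Then $\phi_x^T\Lambda=p(x)^TT(x)$.

Put $\tau_\ell=\sum_{i\ge\ell}2^i\alpha_i$. Then $\tau_0\le2$ and $\tau_\ell\le10^{-\ell}/900$ for $\ell\ge1$. If $x$ and $y$ first differ in letter $\ell=\ell(x,y)$, some coordinate of $z(x)-z(y)$ has modulus at least $3^{-\ell}/2$. Since $1-\cos t\ge t^2/3$ for $|t|\le1/2$,
$$d(x,y):=1-p(x)^Tp(y)\ge9^{-\ell}/108\ge8\tau_\ell.\tag{23}$$
Also $p(x)^Tp(y)>0$.

### Step 1: A bound for every active set

Suppose that $k$ devices are active. Let $i$ be the smallest level at which their prefixes are distinct, with $i=0$ if $k\le1$. Define
$$\Xi=\|G_\emptyset\|_F^2+\sum_{\nu\ne\emptyset}\|G_\nu\|_F^2\,\mathbf 1\{\|G_\nu\|_F>2^{|\nu|}\}.$$
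We claim that
$$\operatorname{dist}^2(G,\mathcal K)\le2\,\Xi+8k\,\alpha_i^{-2}.\tag{24}$$

First set to zero the blocks of $G$ that are counted in $\Xi$. The resulting field $T'$ satisfies $\|T'(x)\|_F\le\tau_1\le1$ and $\|T'(x)-T'(y)\|_F\le2\tau_{\ell(x,y)}$. Next, for each active $y$, add $\alpha_i^{-1}(p(y)u_y-T'(y))$ to the block at $y|_i$. This change has norm at most $2/\alpha_i$.

For $x$ below that node, the field becomes $p(y)u_y+T'(x)-T'(y)$. The certificate therefore equals $u_y$ at $y$. At $x\ne y$ its norm is at most $1-d(x,y)+2\tau_{\ell(x,y)}\le1$, by (23). At devices below none of these nodes, its norm is at most $\tau_1$. This proves (24).

Every fixed moment of $\|G_\nu\|_F$ is bounded uniformly in $m$. A term of $\Xi$ at level $\ell$ thus has $L^2$ norm at most $C\,1024^{-\ell}$. There are $512^\ell$ such terms, so $\mathbb E\Xi^2\le C$.

For $k\ge2$, the quantity $\alpha_i^{-2}$ is at most the sum of $\alpha_{\ell(y,y')}^{-2}$ over active pairs. Given that a particular pair is active, the mean of $k$ is at most $2+\bar k\le3$. At most $b^2\,512^{1-\ell}$ pairs first differ in letter $\ell$, and $\mathbb P\{k\ge2\}\le\bar k^2$. Hence
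$$\mathbb E\big[\operatorname{dist}^2(G,\mathcal K)\,\mathbf 1\{k\ge2\}\big]\le C\bar k^2+C\bar k^2\sum_{\ell\ge1}(400/512)^\ell\le C\bar k^2.\tag{25}$$

### Step 2: A small correction at the root

Define
$$\eta=\eta(\Lambda)=\max_{\nu,\nu'}\ 2^{-|\nu|-|\nu'|}\,\big\|\Lambda_\nu\Lambda_{\nu'}^T-\mathbf 1\{\nu=\nu'\}I\big\|.$$
Suppose that $\eta\le1/8$. Suppose also that either no device is active, or only $y$ is active and $\phi_y^T\Lambda=u_y$. We claim that
$$\operatorname{dist}(\Lambda,\mathcal K)\le C\eta.\tag{26}$$

Expanding in levels and using (23), we have, for $x\ne y$, $\ell=\ell(x,y)$ and $d=d(x,y)$,
$$\begin{aligned}
\|T(x)T(x)^T-I\|&\le\tau_0^2\eta\le4\eta,\\
\|T(x)T(x)^T-T(y)T(y)^T\|&\le4\tau_0\tau_\ell\eta\le\eta d,\\
\|T(y)(T(x)-T(y))^T\|&\le\tau_\ell^2+2\tau_0\tau_\ell\eta\le d/8.
\end{aligned}\tag{27}$$
The first bound holds at every device. Put $t=8\eta\le1$.

*No active device.* Multiply the root block by $1-t$. This change has norm at most $C\eta$. The new field satisfies
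$$T(x)T(x)^T\preceq\big(1-(2t-t^2)\alpha_0^2+4\eta\big)I\preceq I,$$
because $\alpha_0^2\ge1/2$. This proves (26) in the first case.

*One active device.* Write $p_0=p(y)$, $T_0=T(y)$, $u=u_y=p_0^TT_0$ and $\Pi=I-p_0p_0^T$. Define
$$T_1=p_0u+(1-t)\,\Pi T_0(I-u^Tu).$$
Then $T_0-T_1=WT_0$, where
$$W=t\Pi+(1-t)\,\Pi(T_0T_0^T-I)p_0p_0^T,\qquad\|W\|\le12\eta.$$
Subtract $WT_0/\alpha_0$ from the root block. This change has norm at most $C\eta$, and the certificate at $y$ is still $u$.

At $x\ne y$, put $p=p(x)$. The squared norm of the new certificate is
$$\|p^TT_1\|^2+p^T\big(T(x)T(x)^T-T_0T_0^T\big)p-2\,p^TWT_0\,(T(x)-T_0)^Tp.\tag{28}$$
The two summands of $p^TT_1$ are orthogonal, and $\|\Pi p\|^2\ge d$. Therefore
$$\|p^TT_1\|^2\le(p^Tp_0)^2+(1-t)^2(1+4\eta)\|\Pi p\|^2\le1-4\eta d.$$
By (27), the other two terms of (28) are at most $\eta d$ and $3\eta d$. So (28) is at most $1$, which proves (26).

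### Step 3: Expectations

Every entry of $GG^T-I$ has $L^{10}$ norm at most $C/\sqrt m$. Since $\sum_\nu2^{-10|\nu|}\le2$, summing over pairs of nodes gives $\mathbb E\,\eta(G)^{10}\le Cm^{-5}$.

If only $y$ is active, put $g=\phi_y^TG$ and $\tilde G=G+\phi_y(u_y-g)$. Then $\phi_y^T\tilde G=u_y$ and $\mathbb E\|\tilde G-G\|_F^2=2$. Moreover, $\tilde G$ has the same law as $G+\phi_y(g/\|g\|-g)$. In that representation each row of $G$ moves by at most $|1-\|g\||$, whose $L^{20}$ norm is at most $C/\sqrt m$. Hence $\mathbb E\,\eta(\tilde G)^{10}\le Cm^{-5}$ as well.

Apply (26) to $G$ when $k=0$, and to $\tilde G$ when $k=1$. The event $\eta>1/8$ has probability at most $Cm^{-5}$. By (24) and Cauchy–Schwarz, it contributes at most $Cm^{-5/2}$ to the expected squared distance. We conclude that
$$\mathbb E\big[\operatorname{dist}^2(G,\mathcal K)\mid k=0\big]\le\frac Cm,\qquad\mathbb E\big[\operatorname{dist}^2(G,\mathcal K)\mid k=1\big]\le2+\frac C{\sqrt m}.$$
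Since $\mathbb P\{k=1\}\le\bar k$, adding (25) completes the proof. ∎

## Appendix D: Proof of Corollary 1

The bounds on $\ell_M(\rho)/\rho$ follow from Theorem 1. The bounds on the ratio for $\rho\sqrt M\ge1$ follow from Theorem 1 and (3).

For the last claim, fix $t\ge1$. By the central limit theorem,
$$\chi:=\inf_M\mathbb P\{\|g\|\ge1+(t+1)/\sqrt M\}>0 .$$
Subtract $2\rho-\rho^2$ from the expression minimized in (1). If $\tau\ge1+t/\sqrt M$, the result is at least $2t\rho/\sqrt M$. Otherwise, with $y=(1-\tau)_+$, it is at least
$$-2\rho y+\frac\chi2\Big(\frac1M+y^2\Big)\ge\frac\chi{2M}-\frac{2\rho^2}\chi.$$
This also exceeds $2t\rho/\sqrt M$ once $\rho\sqrt M$ is small enough. By Theorem 1(b), the ratio is then at least $2t/C_0$, and $t$ was arbitrary. ∎
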